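# Memory Between the Tokens: When Fragmentation Helps Tokenization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fragmentation splits source symbols into smaller units, and tokenization groups units into larger ones. For a finite-context predictor, the first is known to hurt, and the second helps by placing more text in the window. Byte-level tokenizers do both, one after the other. We ask whether the splitting step can improve the result of the grouping step.

It can, because the position of a token boundary inside a symbol can store a state, and we determine what this memory costs. First, we find an all-or-nothing threshold for binary Markov sources with $S$ states. With $2S$ fragments per symbol and $4S^2$ vocabulary entries, a one-token window attains the entropy rate. If either budget is smaller by a factor $S^{\epsilon}$, the minimax excess loss with $d$ entries and a growing window of $w$ tokens is $(1+o(1))\log S/(w\log d)$ over a wide range of parameters. Fixed-length blocks already achieve this. Second, for every finite-state source with positive transitions, we show that the least fragmentation length that allows zero excess loss equals a labelled feedback-arc number. Third, a single binary vocabulary with $\binom{S+2}{2}$ entries serves all $S$-state sources, and $\binom{S+1}{2}$ entries are necessary.

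## 1 Introduction

A model with a fixed window sees its input through a representation. Fesharaki, Rami and Tchamkerten (2026) study two lossless changes of representation. They prove that *fragmentation*, which writes each symbol as a block of $M$ smaller ones, never lowers the optimal loss at equal nominal span and can raise it. They also prove that under *greedy tokenization*, a token window does at least as well as any source window that it always spans.

These results treat the operations separately. A byte-level tokenizer composes them, and its boundaries can fall inside characters. Such a cut looks wasteful, since it adds no text to the window. However, a greedy parser starts each token where the previous one stopped. The position of a cut is therefore passed from token to token, and it can depend on text that left the window long ago. This leads to our question:

<p align="center"><b>Can splitting symbols before tokenizing them lower the achievable loss, and at what price?</b></p>

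Our contributions are as follows.

- **A threshold for Markov sources.** The benefit of fragmentation is governed by $\min\{M,\sqrt d\}$, where $d$ is the vocabulary size. When this quantity is at least twice the number of source states, the excess loss is zero. When it is polynomially smaller, we determine the minimax excess loss, including its leading constant (Theorem 3.2).
- **The exact fragmentation length.** For each positive finite-state source, we find the least $M$ for which some finite token window attains the entropy rate. The case $M=1$ characterizes what tokenization achieves alone (Theorem 4.1).
- **The capacity of a vocabulary.** A vocabulary with $d$ entries can hold $\sqrt{2d}+O(1)$ states. We determine this number to within one, using a vocabulary that does not depend on the source (Theorem 5.1).

### 1.1 Related Work

The closest work is Fesharaki et al. (2026), whose definitions we use. Their tokenization results are upper bounds on loss in terms of source span, and they obtain spans of order $w\log d$. Rajaraman, Jiao and Ramchandran (2024) show that a unigram over suitable tokens is within a factor $1+O(1/\log d)$ of optimal on positive Markov sources. Our lower bounds hold for all fragmentation maps and greedy vocabularies at once. Our constructions attain the entropy rate even when no finite source span does. Nidhögg (2026) determines how far a change on the left can propagate through a BPE tokenization. We ask what such propagation is worth for prediction.

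Several tools come from the theory of codes. Pin (1978) showed that every finite monoid divides the syntactic monoid of the star of a finite prefix code. The underlying device, which writes states as run lengths on the two sides of a letter, is classical in that theory (see also Margolis, 1982). Proposition 3.1 adapts it, and we do not claim the device as new. Critical factorizations have long been used to bound the number of disjoint parses by the number of codewords (Lothaire, 1983, Chapter 8; see also Perrin and Rindone, 2003). Lemma A.4 counts prefixes instead and obtains a square root. Decoders of finite prefix codes admit words that leave only logarithmically many states (Berlinkov and Szykuła, 2016; Berlinkov et al., 2026), but a fragmented text need not contain those words.

The upper bound in Theorem 3.2(b) is the standard comparison of finite-state and Markov predictors (cf. Feder, Merhav and Gutman, 1992). The lower bound uses the collision argument of leftover hashing (Impagliazzo, Levin and Luby, 1989) and the index problem of one-way communication (Kremer, Nisan and Ron, 1999).

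## 2 Background

An *$S$-state source* over a finite alphabet $\mathcal Y$ has a state set $Q$ of size $S$, a start state $s_0$, an update map $(s,y)\mapsto s\cdot y$, and distributions $p(\cdot\mid s)$. It draws $Y_i\sim p(\cdot\mid s_{i-1})$ and moves to $s_i=s_{i-1}\cdot Y_i$. We assume that the state chain is irreducible, with stationary law $\pi$. The entropy rate is $h=\sum_s\pi(s)H(p(\cdot\mid s))$.

The source is *positive* if every $p(y\mid s)>0$, and *minimal* if distinct states generate distinct laws. It is *Markov* if, for some $k$, the law of the next symbol given the past is a fixed function of the last $k$ symbols. The order $k$ can be much larger than $\log S$.

### 2.1 Fragmentation Followed by Tokenization

A *fragmentation map* is an injection $\varphi:\mathcal Y\to\mathcal X^M$, with $\mathcal X$ finite. We call $\varphi(y)$ a *block*, and a position in it a *phase*. The case $M=1$ means no fragmentation. A *vocabulary* is a finite prefix-closed set $\mathcal Z$ of nonempty strings that contains $\mathcal X$. Its size is $d=|\mathcal Z|$.

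The greedy parser holds an entry $u\in\mathcal Z$, its *parser state*. On reading a fragment $x$, it moves to $ux$ if $ux\in\mathcal Z$. Otherwise it emits the token $u$ and moves to $x$. It starts either empty or holding a fixed start-of-text prefix. All our lower bounds allow such a prefix, and only the construction in Theorem 4.1 uses one.

A *scheme* consists of these choices and a window length $w\ge1$. A token predictor $\tilde q$ gives a distribution on the next token from the previous $w$ tokens, with initial contexts padded by a fixed token. The *excess loss* of the scheme is

$$
\Delta:=\inf_{\tilde q}\ \lim_{n\to\infty}\frac1n\,\mathbb E\Big[\sum_{j}-\log\tilde q\big(Z_j\mid Z_{j-w}^{j-1}\big)\Big]-h .
$$

The sum runs over the tokens emitted while reading $\varphi(Y_1^n)$, and the infimum is over strictly positive predictors. The limit exists because it is a time average of a finite Markov chain. Thus $h+\Delta$ is the optimal tokenized loss of Fesharaki et al., read as a long-run average in bits per original symbol.

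**Notation.** Logarithms are binary. A *factor* is a contiguous substring. The *configuration* $W_i$ consists of the last $w$ emitted tokens and the parser state after block $i$.

## 3 Can Fragmentation Lower the Loss?

**Example.** Let a binary source have one bias when the number of ones so far is even and another when it is odd. Write each bit $y$ as ${\bullet}{\bullet}y$. Let the vocabulary consist of the single fragments and the prefixes of

$$
{\bullet}{\bullet}0,\qquad {\bullet}{\bullet}1{\bullet},\qquad {\bullet}0{\bullet},\qquad {\bullet}1 .
$$

The text $10010$ is parsed as

$$
{\bullet}{\bullet}1{\bullet}\ \big|\ {\bullet}0{\bullet}\ \big|\ {\bullet}0{\bullet}\ \big|\ {\bullet}1\ \big|\ {\bullet}{\bullet}0 .
$$

A token ends in $\bullet$ exactly when the parity is odd. Each token contains one source bit, yet it reveals the parity of the entire past. The same construction works for any source.

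> **Proposition 3.1 (Boundaries as memory).** Every $S$-state source has a scheme with $M=S+1$, $d\le|\mathcal Y|S^2+S+|\mathcal Y|$, $w=1$ and $\Delta=0$.

**Approximate prediction on Markov sources.** For a Markov source, sufficiently long tokens also attain the entropy rate, so the comparison must be made under a budget. One might expect a smaller budget to store part of the state and recover part of the gain. In the worst case it does not.

Let $\Delta^*(S,M,d,w)$ be the supremum, over binary Markov sources with at most $S$ states, of the infimum of $\Delta$ over schemes with fragmentation length at most $M$, at most $d$ entries, and window $w$. The scheme, including its fragment alphabet, may depend on the source.

> **Theorem 3.2 (All-or-nothing threshold).** Let $S\ge2$ and $\Lambda:=\min\{M,\sqrt d\}$.
>
> **(a)** If $\Lambda\ge2S$, then $\Delta^*=0$ for every $w\ge1$.
>
> **(b)** Fix $\epsilon>0$. Let $S\to\infty$, with $M,d,w$ depending on $S$ so that $d\ge S$, $w\log d=S^{o(1)}$ and $\Lambda\le S^{1-\epsilon}$. Then $\Delta^*=\Theta\big(\frac{\log S}{w\log d}\big)$, with absolute constants. If also $w\to\infty$, then
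> $$\Delta^*=(1+o(1))\,\frac{\log S}{w\log d}.$$
> The upper bounds are attained by unfragmented blocks of fixed length.

The proofs are in Appendices A.2 and A.3.

**Proof idea.** The parser has $d$ states, but a short stretch of random text leaves at most about $\Lambda$ of them distinguishable. This bottleneck alone would still let a constant fraction of a $(\log S)$-bit key pass through. Our hard source therefore uses it twice. It shows a key, then random text, and then a hash function that turns the key into a short index. The parser has lost enough of the key that it cannot guess the index. The source next shows several new keys and, after more random text, repeats the one with that index. The parser does not know which key to keep, so it retains almost nothing about the right one.

**Interpretation.** Take $w=1$. Without fragmentation, a vocabulary of size $S^{100}$ leaves a constant excess loss in the worst case. With any amount of fragmentation, so does a vocabulary of size $S^{1.99}$. With fragmentation and $4S^2$ entries, the excess is zero. Below the threshold, the minimax loss is governed by the span $w\log d$. Above it, a window containing one source bit is enough.

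## 4 How Finely Must a Source Be Split?

Proposition 3.1 reserves one phase for each state, which is often more than necessary. Information that recent symbols always reveal need not be stored. The remaining information need only be recorded often enough to keep the tokens finite.

To remove the first kind, write $s\sim t$ if $s\cdot v=t\cdot v$ for all sufficiently long words $v$. This relation comes from the theory of definite automata (Perles, Rabin and Shamir, 1963). It is an equivalence relation preserved by updates. The *memory graph* has the classes $[s]$ as vertices and an edge $[s]\xrightarrow{y}[s\cdot y]$ for each $y$.

> **Definition 4.1 (Cut number).** A *cut system* assigns a set $G_y$ of vertices to each $y\in\mathcal Y$, so that every directed cycle of the memory graph, including every loop, has an edge $[s]\xrightarrow{y}[t]$ with $[t]\in G_y$. The *cut number* $\mu$ is the minimum of $\max_y|G_y|$ over cut systems.

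> **Theorem 4.1 (Exact fragmentation length).** A positive minimal finite-state source has a scheme with fragmentation length $M$ and $\Delta=0$ if and only if $M\ge\mu$.

The vocabulary and window may have any finite size. The proof is in Appendix A.4.

**Proof idea.** Two parses that cut at the same place agree from then on. Each phase of each symbol can therefore represent only one vertex of the memory graph. Every cycle must be cut, since tokens have bounded length. Conversely, any cut system can be turned into a greedy vocabulary.

**Examples.** A positive minimal Markov source has a one-vertex memory graph, so $\mu=1$. If the state is the parity of the *current run* of ones, the source is not Markov. Nevertheless $G_0=G_1=\{\text{even}\}$ is a cut system, so tokenization alone attains the entropy rate.

For the parity source of Section 3, both vertices have a loop labelled $0$, so $\mu=2$. When its transitions are positive, every unfragmented tokenizer has positive excess loss at every finite window. Splitting each bit into two fragments removes this loss.

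## 5 How Many States Fit in a Vocabulary?

We now allow any fragmentation length and window, and minimize the vocabulary. The whole update rule can then be moved into the fragmentation map.

> **Theorem 5.1 (Universal vocabulary).** Let $S\ge3$.
>
> **(a)** There is a vocabulary $\mathcal Z_S$ over $\{0,1\}$ with $\binom{S+2}{2}$ entries such that every source with at most $S$ states, over any finite alphabet, has a scheme with vocabulary $\mathcal Z_S$ and $\Delta=0$.
>
> **(b)** Suppose that two symbols act as permutations on the states of a positive minimal $S$-state source. Then every scheme with $\Delta=0$ has $d\ge\binom{S+1}{2}$.

The proof is in Appendix A.5. Sources as in (b) exist for every $S$: take transitive permutation updates and pairwise distinct positive distributions.

**Interpretation.** Let $d\ge10$, and let $S_d$ be the largest integer with $\binom{S_d+1}{2}\le d$. One fixed vocabulary within this budget serves all sources with $S_d-1$ states. Some sources with $S_d+1$ states cannot be served even by a vocabulary designed for them. In the construction, each block $\varphi(y)$ is a program that makes the parser carry out the update for $y$.

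## 6 Open Questions and Limitations

Our fragmentation maps are designed for the purpose and contain padding. We do not show that UTF-8 with a learned vocabulary stores useful state, and we report no experiments. The results concern greedy parsing, and $d$ counts all prefixes, as in the model of Fesharaki et al. Counting only emitted tokens would change the quadratic thresholds, since Proposition 3.1 emits at most $|\mathcal Y|S$ distinct tokens. We leave merge-ordered BPE open.

The hard sources in Theorem 3.2 are periodic and have deterministic transitions. We have not determined the minimax constant when transitions are bounded away from zero or when $w$ is fixed. The exact shape of the transition near $\Lambda=S$ is also open.

## 7 Conclusion

Fragmentation introduces phases within each symbol. A predictor that reads raw fragments pays for not knowing the phase, but a greedy tokenizer can use phases to store the past. The number of phases needed is the cut number, and the vocabulary needed in the worst case is about half the square of the number of states. Once both are available, the effective context of a token window is no longer limited by the text it spans.

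## A Proof of Theorems

### A.1 Preliminary Lemmas

We use two classical facts about words (see Lothaire, 1983).

- **Fine–Wilf theorem.** Two infinite sequences with periods $p$ and $p'$ that agree on their first $p+p'$ letters are equal.
- **Critical factorization theorem** (Césari–Vincent, Duval). A word with least period $p\ge2$ has a factorization $x'x''$ into nonempty words with the following property. If a nonempty word $z$ is suffix-comparable with $x'$ and prefix-comparable with $x''$, then $|z|\ge p$. Here two words are suffix-comparable if one is a suffix of the other, and likewise for prefixes.

Let $L$ be the length of a longest vocabulary entry. Any $L$ consecutive fragments cause an emission. This gives the *merging property*: two runs in the same parser state have the same configuration after reading the same $wL$ further fragments.

**Lemma A.1 (From tokens to symbols).** *For every strictly positive $\tilde q$, there are numbers $r(y\mid W)>0$ with $\sum_y r(y\mid W)\le1$ such that the cumulative token loss on $\varphi(y_1^n)$ is*
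$$\sum_{i=2}^n-\log r(y_i\mid W_{i-1})+O(1),$$
*uniformly in $y_1^n$. In particular, $\Delta\ge0$.*

*Proof.* For a configuration $W=(c,u)$ with token context $c$, let $g(W)$ be the sum of $\tilde q(z\mid c)$ over entries $z$ with prefix $u$. If a fragment $x$ leads from $W$ to $W'$, give it weight $g(W')/g(W)$, multiplied by $\tilde q(u\mid c)$ if $u$ is emitted.

By prefix-closure, the non-emitting fragments have total weight $1-\tilde q(u\mid c)/g(W)$. The emitting ones have total weight at most $\tilde q(u\mid c)/g(W)$, because $\sum_{x\in\mathcal X}g(c',x)=1$ for the updated context $c'$. So the weights sum to at most one.

Let $r(y\mid W)$ be the product of the weights along $\varphi(y)$. The blocks are distinct and have equal length, so $\sum_y r(y\mid W)\le1$. Along a text, the ratios of $g$ telescope and leave the token probabilities times a factor bounded above and away from zero. Finally, Gibbs' inequality gives $\Delta\ge0$. ∎

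**Lemma A.2 (Zero loss determines the state).** *Suppose that the source is positive and minimal and that $\Delta=0$. There is a set $\Omega$ of pairs $(s,W)$, closed under reading any symbol, in which every source state occurs and $W$ determines $s$.*

*Proof.* The pairs $(s_i,W_i)$ form a finite Markov chain. Let $\nu$ be the Cesàro limit of their laws, and let $\Omega$ be its support. Since $\nu$ is stationary and the source is positive, $\Omega$ is closed under every symbol. By irreducibility, every source state occurs in it.

Draw $(s,W)\sim\nu$ and $Y\sim p(\cdot\mid s)$. Lemma A.1 gives
$$\Delta\ge H(Y\mid W)-H(Y\mid s,W)=I(Y;s\mid W).$$
Hence $W$ determines $p(\cdot\mid s)$ on $\Omega$. If $(s,W)$ and $(t,W)$ lie in $\Omega$, closure gives $p(\cdot\mid s\cdot v)=p(\cdot\mid t\cdot v)$ for every word $v$. Minimality gives $s=t$. ∎

**Lemma A.3 (Knowing the state gives zero loss).** *Suppose that at the end of each token $Z_j$ with $j>w$, a fixed function of $Z_{j-w+1}^j$ gives the source state after the last complete block and the fragments since that block. Then $\Delta=0$.*

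*Proof.* The event $Z_1^j=z_1^j$ says that the text begins with $z_1\cdots z_j$ and that its next fragment $x$ has $z_jx\notin\mathcal Z$. The conditional law of the remaining text therefore depends only on the stated data and on $z_j$. Thus the law of $Z_{j+1}$ given $Z_1^j$ is a fixed $w$-token predictor $\tilde q$ for all $j>w$.

If $y_1^n$ causes the emission of $z_1^J$, then
$$\prod_{j=w+2}^{J}\tilde q(z_j\mid z_{j-w}^{j-1})\ \ge\ \Pr(Z_1^J=z_1^J)\ \ge\ \Pr(Y_1^n=y_1^n).$$
At most $M$ tokens are emitted per symbol. The strictly positive predictor $(1-\eta)\tilde q+\eta/d$ therefore has loss at most $h-M\log(1-\eta)$. Let $\eta\downarrow0$. ∎

**Lemma A.4 (Bottleneck).** *Let $P\ge2$, and let $x=x^{(1)}x^{(2)}x^{(3)}$ be a fragment string with $|x^{(1)}|,|x^{(3)}|\ge P$. Suppose that $x^{(2)}$ has least period at least $P$, and that no length-$P$ factor of $x$ is a factor of a vocabulary entry. Let $R$ be the number of parser states reached by reading $x$ from all possible parser states. Then*
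$$R\le P\qquad\text{and}\qquad\binom{R+1}{2}\le d .$$

*Proof.* From position $P$ on, the parser state in any run is a suffix of the part of $x$ already read, and it has length less than $P$. This gives $R\le P$.

Choose $R$ runs with distinct final states. No two start a token at the same position of $x$, since they would agree afterwards. Take a critical factorization of $x^{(2)}$, with its cut between positions $c$ and $c+1$ of $x$. In run $i$, let the token containing position $c$ occupy $[a_i,b_i]$. Both $a_i$ and $b_i+1$ are token starts within $x$. Hence the $a_i$ are distinct, and so are the $b_i$.

By prefix-closure, the strings $x[a_i..e]$ with $c\le e\le b_i$ are vocabulary entries. We claim that they are all different. Those from one run have different lengths. Suppose that $x[a_i..e]=x[a_{i'}..e']$ with $p:=a_{i'}-a_i>0$. Then $p<P$, and $x_k=x_{k+p}$ for $a_i\le k\le e$. Since $a_i\le c-p$ and $e\ge c$,
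$$x[c-p+1..c]=x[c+1..c+p].$$
This word has length less than $P$ and is comparable with both sides of the critical factorization, a contradiction.

The numbers $b_i-c+1$ are distinct positive integers, so $d\ge\sum_i(b_i-c+1)\ge\binom{R+1}{2}$. ∎

### A.2 Proof of Proposition 3.1

Label the states $1,\dots,S$ with $s_0=S$. Take a new letter $\bullet$, put $\varphi(y)=\bullet^Sy$, and let
$$\mathcal Z=\mathcal Y\cup\{\bullet^s: s\in Q\}\cup\{\bullet^s\,y\,\bullet^i: s\in Q,\ y\in\mathcal Y,\ 0\le i\le S-s\cdot y\}.$$
This set is prefix-closed and has at most the stated size.

By induction, the $i$th token is $\bullet^{s_{i-1}}Y_i\bullet^{S-s_i}$, since this token leaves exactly $s_i$ bullets before $Y_{i+1}$. The token determines $s_i$ and the fragments since block $i$. Lemma A.3 applies with $w=1$. ∎

### A.3 Proof of Theorem 3.2

Part (a) follows from Proposition 3.1, because $S+1\le2S$ and $2S^2+S+2\le4S^2$, and a predictor can ignore older tokens. We prove (b).

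**Upper bound.** Let $\ell=\lfloor\log d\rfloor-1$, and take all binary strings of lengths $1$ to $\ell$ as the vocabulary. The tokens are consecutive $\ell$-bit blocks. Their long-run statistics are those of the stationary token process obtained by drawing the initial state $s$ from the Cesàro limit of the laws of $s_{i\ell}$.

For that process, the state law averaged over the $\ell$ offsets is invariant under one source step, so it equals $\pi$. Hence $H(Z_1^{w+1}\mid s)=(w+1)\ell h$. By stationarity,
$$H(Z_{w+1}\mid Z_1^w)\le\frac{H(Z_1^{w+1})}{w+1}\le\ell h+\frac{\log S}{w+1}.$$
Smoothing the corresponding predictor gives
$$\Delta^*\le\frac{\log S}{(w+1)(\lfloor\log d\rfloor-1)}.\tag{1}$$

**Parameters for the lower bound.** Fix an integer $j\ge3$, and let $\mathbb F$ be the field with $N=2^j$ elements. Let $t$ be the least positive integer with
$$N^{t-1}\ge(w+12)(t+1)\,d .$$
Put $\tau=t+1$ and $\bar n=(w+N+24)t$. Let $m$ be the largest integer with $4\bar nN^{m+2}\le S$.

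The hypotheses give $\log w=o(\log d)$. For fixed $j$, it follows that
$$jt=(1+o(1))\log d,\qquad \bar n=S^{o(1)},\qquad jm=(1-o(1))\log S.\tag{2}$$
Also $m\le t$, since $N^m\le S\le d\le N^t$.

**The source.** We first define a source over $\mathbb F\cup\{\#\}$. It emits independent records
$$\#,\quad K,\quad V_1,\quad A,\quad (B_c)_{c\in\mathbb F},\quad V_2,\quad V_3,\quad B_\lambda,\qquad\text{where }\lambda=\langle K,A\rangle .$$
Here $K$, $A$ and each $B_c$ lie in $\mathbb F^m$. The *fillers* $V_1,V_2,V_3$ have lengths $5\tau$, $5\tau$ and $wt$. All field symbols before the final copy $B_\lambda$ are independent and uniform. The record length is
$$n=1+(N+3)m+10\tau+wt\le\bar n .$$

A generator needs the position in the record, one vector and one scalar. The vector holds $K$ until the end of $A$, and later holds $B_\lambda$. The scalar accumulates $\lambda$. Both are cleared after each record. Thus $nN^{m+1}$ states suffice, and the chain on reachable states is irreducible.

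To make the source binary, encode each field element by its $j$ bits with a $1$ on either side, and encode $\#$ by $0^{j+2}$. Remembering the partial codeword multiplies the number of states by at most $4N$, for a total of at most $S$. The string $0^{j+2}$ occurs only as $\#$. The last two record lengths of text therefore determine the state, and the binary source is Markov.

Fix any admissible scheme for the binary source, with excess $\Delta$. Composing its fragmentation map with this encoding gives a scheme for the record source. Its map $\psi$ has length $M'\le(j+2)M$, and its excess is $(j+2)\Delta$.

**The fillers are bottlenecks.** Call $v\in\mathbb F^t$ *covered* if $\psi(v)$ is a factor of an entry. By prefix-closure, $\psi(v)$ is then a suffix of an entry. Each entry has at most one suffix of this length, so at most $d$ words are covered.

Next, at most $N^{2\tau}$ words $v\in\mathbb F^{3\tau}$ have an image with a period at most $P:=\tau M'$. Indeed, by Fine–Wilf, such an image is determined by its first $2P$ fragments. Neither count depends on $M'$.

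Call the fillers *good* if they contain no covered word and the images of the middle $3\tau$ symbols of $V_1$ and of $V_2$ have least period greater than $P$. They fail to be good with probability at most
$$(10\tau+wt)\,dN^{-t}+2N^{-\tau}\le(w+12)\tau\,dN^{-t}\le1/N .$$

Every stretch of $P$ fragments contains $t$ complete blocks. For good fillers, Lemma A.4 therefore applies to $\psi(V_1)$ and $\psi(V_2)$. Each leaves at most
$$R:=\min\{\tau M',\sqrt{2d}\}\le(j+2)\tau\Lambda\le S^{1-\epsilon+o(1)}$$
parser states. By (2), $R\le N^{m-1}$ for large $S$. In addition, every $t$ consecutive symbols of a good $V_3$ cause an emission, so $V_3$ causes at least $w$ emissions.

**The parser cannot guess the index.** Condition on the configuration at the start of a record and on good values of the fillers. The variables $K$, $A$ and $B=(B_c)_c$ remain independent and uniform.

Let $T$ be the parser state after $V_1$. It is a function of $K$ with at most $R$ values. Put $p_c=\Pr(\lambda=c\mid T,A)$. Let $K'$ be a conditionally independent copy of $K$ given $T$, drawn independently of $A$. Since $K$ is uniform, $\Pr(K=K')$ is the number of values of $T$ divided by $N^m$. Therefore
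$$\mathbb E\sum_cp_c^2=\Pr\big(\langle K-K',A\rangle=0\big)\le\frac1N+\frac R{N^m}\le\frac2N .$$
Jensen's inequality gives $\mathbb E\max_cp_c\le\sqrt{2/N}$.

**The parser loses the selected key.** Let $T'$ be the parser state after $V_2$, and let $W^*$ be the configuration after $V_3$. Since $V_3$ is fixed and causes at least $w$ emissions, $W^*$ is a function of $T'$.

Condition further on values of $T$ and $A$. Then $T'$ is a function of $B$ with at most $R$ values, while $\lambda$ is independent of $B$. The $B_c$ are independent, so
$$\sum_cI(B_c;T')\le I(B;T')\le\log R\le mj .$$
Under this conditioning,
$$H(B_\lambda\mid T',\lambda)=mj-\sum_cp_c\,I(B_c;T')\ge\big(1-\max_cp_c\big)\,mj .$$
Average over $T$ and $A$. Conditioning reduces entropy, so for good fillers
$$H(B_\lambda\mid W^*)\ge\big(1-\sqrt{2/N}\big)\,mj .\tag{3}$$

**From information to loss.** Take any token predictor and the weights $r$ from Lemma A.1. Each fresh uniform symbol of a record costs at least $j$ bits in expectation. These costs already add up to the entropy of the record, and the cost of $\#$ is nonnegative.

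On the final $m$ symbols, the product of the weights is a sub-probability distribution determined by $W^*$. For good fillers, its expected cost is at least the entropy in (3). Hence
$$(j+2)\Delta\ge\frac{(1-1/N)(1-\sqrt{2/N})\,mj}{\bar n}.$$
The source does not depend on the scheme. Using (2), we obtain
$$\Delta^*\ge(1-o(1))\,\kappa_j\,\frac{\log S}{(w+2^j+24)\log d},\qquad \kappa_j:=\frac j{j+2}\big(1-2^{-j}\big)\big(1-2^{(1-j)/2}\big).\tag{4}$$

With $j=3$, inequalities (1) and (4) give the order of $\Delta^*$ for all $w\ge1$. If $w\to\infty$, then (4) gives $\liminf\Delta^*\,w\log d/\log S\ge\kappa_j$ for every fixed $j$. Since $\kappa_j\to1$, this matches (1). ∎

### A.4 Proof of Theorem 4.1

**Necessity.** Suppose that $\Delta=0$, and take $\Omega$ from Lemma A.2. Put $[s\cdot y]$ in $G_y$ whenever $(s,W)\in\Omega$ and a token starts within $\varphi(y)$ when this block is read from $W$.

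Suppose that $(s,W),(t,W')\in\Omega$ both start a token at the same phase of $\varphi(y)$. Their parser states then agree. By the merging property, their configurations agree after $yv$ for every $v$ with $|v|\ge wL$. Lemma A.2 gives $s\cdot yv=t\cdot yv$, so $s\cdot y\sim t\cdot y$. Each phase thus contributes at most one class, and $|G_y|\le M$.

Now take a cycle at $[s]$ with label $v$, and choose $(s,W)\in\Omega$. Reading $v^L$ follows this cycle, stays in $\Omega$, and starts a token somewhere. So the cycle has an edge with some label $y$ that enters $G_y$. Thus $(G_y)$ is a cut system, and $\mu\le M$.

**Sufficiency.** Take a cut system and injections $\theta_y:G_y\to\{1,\dots,M\}$. Let $\mathcal X=\mathcal Y\times\{1,\dots,M\}$ and $\varphi(y)=(y,1)\cdots(y,M)$.

Along a path in the memory graph, *mark* the fragment $(y,\theta_y([t]))$ whenever an edge labelled $y$ enters a vertex $[t]\in G_y$. Let $\mathcal Z$ consist of $\mathcal X$ and all strings that, along some path, begin with a marked fragment and contain no other. This set is prefix-closed. It is finite, since any $S$ consecutive edges contain a cycle and hence a mark.

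A marked fragment $(y,\theta)$ identifies the class $\theta_y^{-1}(\theta)$ reached after its block. Each later fragment displays its own source symbol and phase. Consequently, the marks in a string that begins with a mark are determined by the string alone. If the parser holds the text $u$ starting at the latest mark, then $ux\in\mathcal Z$ exactly when the next fragment $x$ is unmarked.

Choose a path of $S$ edges ending at $[s_0]$, and use its fragments from the last mark onward as the start-of-text prefix. By induction, tokens start exactly at marks.

Choose $k$ so that $s\sim t$ implies $s\cdot v=t\cdot v$ whenever $|v|\ge k$, and let $w=k+1$. If a window starts in block $i$, its first fragment gives $[s_i]$. Each block has at most one mark, so the token following the window starts in a block $i'\ge i+k+1$. The window contains the complete blocks $i+1,\dots,i'-1$, and there are at least $k$ of them. It therefore determines $s_{i'-1}$ and the fragments since that block. Lemma A.3 gives $\Delta=0$. ∎

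### A.5 Proof of Theorem 5.1

**The vocabulary.** Let $\beta$ be the permutation $(2\;3\,\cdots\,S)$ of $\{1,\dots,S\}$, which fixes $1$. Define
$$\mathcal Z_S=\{1\}\cup\{0^s:1\le s\le S\}\cup\{0^s10^i:1\le s\le S,\ 0\le i\le S-\beta(s)\}.$$
This set is prefix-closed, and its size is $1+S+\binom{S+1}{2}=\binom{S+2}{2}$.

Identify the parser state $0^s$ with $s$. Three words act on these $S$ states.

1. The word $0$ acts as the cycle $\rho=(1\;2\,\cdots\,S)$.
2. The word $10^S$ acts as $\beta$. The current token absorbs $S-\beta(s)$ zeros and leaves $\beta(s)$.
3. The word $10^{S-1}10^S$ sends each $s\ge2$ to $\beta(\beta(s)-1)$. From $s=1$, it emits $010^{S-1}$, then emits $1$, and ends in state $S$. Its image is $\{1,3,\dots,S\}$, of size $S-1$.

Applying $\rho$ and then $\beta^{-1}$ gives the transposition $(1\;S)$, so the first two words generate the symmetric group. The symmetric group and any map with image size $S-1$ generate all self-maps of $\{1,\dots,S\}$ (Ganyushkin and Mazorchuk, 2009, Chapter 3). Thus every self-map is the action of a binary word.

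**The fragmentation map.** Label the source states within $\{1,\dots,S\}$ so that $s_0=S$, and extend the updates arbitrarily to unused labels. For each $y$, choose a word $f_y$ that acts as $s\mapsto s\cdot y$.

The words $e=0^S$ and $e'=(10^S)^{S-1}$ act as the identity. Their lengths $S$ and $S^2-1$ are coprime, so their concatenations attain every sufficiently large length. Choose distinct positive integers $i(y)$, and pad the words $(e')^{i(y)}ef_y$ on the right with copies of $e$ and $e'$ to a common length $n_0$. Call the results $g_y$. They begin with $1$. They are distinct, because the first run of more than $S$ zeros in $g_y$ follows exactly $(S-1)i(y)$ ones.

Take $k$ with $kS>n_0$, and set $\varphi(y)=0^{kS}g_y$. Starting empty, the parser holds $0^{s_i}$ after block $i$.

In a concatenation of blocks, $0^{kS}1$ occurs only at the start of a block. This is because every $1$ of $g_y$ other than the first has another $1$ fewer than $n_0$ positions before it. A window of $w=2M$ tokens contains a complete block, so it can locate all its block ends. At the last of them, say the end of block $i$, the part of the token read so far is $0^{s_i}$. The window thus determines $s_i$ and the subsequent fragments. Lemma A.3 proves (a).

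**The lower bound.** Let $a\ne b$ act as permutations, and suppose that $\Delta=0$. Put $P=L+1$ and $v=a^P(a^Pb)a^P$.

The word $\varphi(a^Pb)$ has no period $p<P$. Otherwise it would also have period $pM$, which would force $\varphi(b)=\varphi(a)$. No entry has a factor of length $P$, so Lemma A.4 applies to $\varphi(v)$.

For each source state $s$, choose $(s,W_s)\in\Omega$ by Lemma A.2, and read $v$. If two of these runs reached the same parser state, they would reach the same configuration after $va^{wL}$. They would then have the same source state, which is impossible because $va^{wL}$ acts as a permutation. Hence $\varphi(v)$ leaves at least $S$ parser states, and Lemma A.4 gives $d\ge\binom{S+1}{2}$. ∎
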